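# Exact and approximate independence of monotone events in determinantal point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Increasing events of a determinantal point process that depend on disjoint sets are negatively correlated. We determine when they are independent, for every real symmetric kernel, singular or not. When the spectrum of the kernel lies in $[\delta,1-\delta]$, we bound their covariance from both sides in terms of one quantity built from the kernel and the influences of the events. The bounds do not depend on the number of points, and the lower one is sharp up to a factor depending on $\delta$. All of this holds after conditioning on an arbitrary configuration, and it extends Tadić's zero-block criterion to all monotone events.

---

Kulesza and Taskar [11, §7.3] asked for a simple description of the conditional independencies of a determinantal point process (DPP) $Y$. Tadić [17, Theorem 16, Proposition 17] gave one for symmetric kernels $0\prec K\prec I$. Given $C\subset Y$, the processes $Y\cap A$ and $Y\cap B$ are independent exactly when the $A\times B$ block of a Schur complement of $K$ vanishes. This is already forced by the independence of one pair of events of the form "every point of the set is chosen" or "no point of the set is chosen". An example in [17] shows that other pairs of events need not force it. Sadeghi and Rinaldo [16] developed the criterion into Markov properties for bidirected and undirected graphs.

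The events in Tadić's criterion are the simplest monotone ones. For arbitrary increasing events on disjoint sets, Lyons [12], following Feder and Mihail [8], proved that the covariance is nonpositive. This leads to the question:

- *When are two monotone events of a DPP conditionally independent, and when are they nearly so?*

Let $f$ and $g$ be increasing $[0,1]$-valued functions of $Y\cap A$ and $Y\cap B$. Condition on any value of $Y\cap C$. Let $M$ be the conditional kernel and $\Delta=-\operatorname{Cov}(f,g)$ under the conditional law. We give two answers.

- For every $0\preceq K\preceq I$, we have $\Delta=0$ if and only if $\nabla F\,M_{AB}\,\nabla G=0$, where $\nabla F,\nabla G$ are the gradients of the means of $f,g$ with respect to the kernel (Theorem 7). If $0\prec K\prec I$, then *any* pair of monotone events depending on all points of $A$ and $B$ detects whether $M_{AB}=0$ (Proposition 8).
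- If $\delta I\preceq K\preceq(1-\delta)I$ and $W=\sum_{i\in A,j\in B}M_{ij}^2\operatorname{Inf}_i(f)\operatorname{Inf}_j(g)$, then (Theorem 13)
$$\frac{\delta^3W}{4\log(1/(\delta^3W))}\ \le\ \Delta\ \le\ \frac14\,W^{\delta/(2\log(5/\delta))}.$$

These two bounds are determinantal counterparts of theorems of Talagrand [18] and of Keller and Kindler [9] on product measures. To our knowledge, neither they nor the equality case of Lyons's inequality were known. The main new step (Theorem 11) writes a symmetric DPP as a mixture of nonsymmetric DPPs indexed by independent signs, in such a way that the covariance has a known sign in every component.

## 1. The model and its kernels

Kernels are real, as in [17], and $\|\cdot\|$ is the operator norm. The ground set $\mathcal Y$ is finite, $K_{AB}$ and $K_A=K_{AA}$ are submatrices, and $\Pi_S$ is the coordinate projection onto $S$. For any square matrix $K$ indexed by $\mathcal Y$, put
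$$\mu_K(S)=(-1)^{|S^c|}\det(K-\Pi_{S^c}).$$
This is the unique signed measure with $\sum_{S\supset T}\mu_K(S)=\det K_T$ for all $T$. If it is nonnegative, a random set $Y\sim\mu_K$ is a **DPP with kernel $K$**, and we write $Y_A=Y\cap A$. If $I-K$ is invertible, then
$$\mu_K(S)=\frac{\det L_S}{\det(I+L)},\qquad L=(I-K)^{-1}-I,$$
and $Y$ is the **$L$-ensemble** with kernel $L$; see [11].

Call $K$ **admissible** if $\|2K-I\|\le1$. An admissible matrix need not be symmetric. For $0\le\delta<1/2$, say that $K$ has **gap $\delta$** if it is symmetric and $\delta I\preceq K\preceq(1-\delta)I$, so that $\|2K-I\|\le1-2\delta$. Both properties pass to principal submatrices.

We collect some elementary facts. Part (b) is essentially [15, Proposition 2.4].

**Proposition 1.**

(a) *The marginal of $\mu_K$ on $A$ is $\mu_{K_A}$. Conjugating $K$ by a diagonal matrix does not change $\mu_K$. The measure $\mu_{K+\sum_kt_kx_ky_k^T}$ is affine in each $t_k$.*

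(b) *If $K$ is admissible, $\mu_K$ is a probability measure. If $\|2K-I\|<1$, then $x^TLx>0$ for $x\ne0$, and every set has positive probability.*

(c) *Let $K$ be admissible and $\Pr(Y_C=S)>0$. Given $Y_C=S$, the process $Y_{C^c}$ is a DPP with kernel*
$$M=K_{C^c}-K_{C^cC}(K_C-\Pi_{C\setminus S})^{-1}K_{CC^c},\tag{1}$$
*and $\|2M-I\|\le\|2K-I\|$.*

(d) *If $K$ has gap $\delta\ge0$ and $A,B$ are disjoint, then $K_{AB}K_{AB}^T\preceq(1-2\delta)^2(K_A-K_A^2)$.*

*Proof.* (a) These are properties of principal minors.

(b) Let $T=2K-I$ with $\|T\|<1$. Then $L=(I+T)(I-T)^{-1}$, and for $x=(I-T)y\neq0$ we have $x^TLx=|y|^2-|Ty|^2>0$. So all real eigenvalues of $L_S$ are positive, and $\det L_S>0$. The case $\|T\|=1$ follows by continuity.

(c) The kernel comes from Schur's determinant formula. Given $u$, put $z=-(K_C-\Pi_{C\setminus S})^{-1}K_{CC^c}u$. Then $K(u,z)=(Mu,\Pi_{C\setminus S}z)$. With $r=\|2K-I\|\le1$, this gives
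$$|(2M-I)u|^2+|z|^2\le r^2(|u|^2+|z|^2),$$
so $|(2M-I)u|\le r|u|$.

(d) The $A$-block of $K-K^2\succeq\delta(1-\delta)I$ gives
$$K_A-K_A^2-K_{AB}K_{AB}^T\succeq\delta(1-\delta)I\succeq4\delta(1-\delta)(K_A-K_A^2).\qquad\square$$

**Definition 2.** For $f:2^A\to\mathbb R$, a square matrix $X$ indexed by $A$, and $v\in\mathbb R^A$, set
$$F(X)=\sum_{S\subset A}f(S)\mu_X(S),\qquad\partial_vF(X)=F(X+vv^T)-F(X).$$
By Proposition 1(a), $F(X+tvv^T)=F(X)+t\,\partial_vF(X)$. For symmetric $X$, let $\nabla F(X)$ be the gradient of $F$ on symmetric matrices, so that $\partial_vF(X)=v^T\nabla F(X)v$. The **influence** of $i\in A$ is
$$\operatorname{Inf}_i(f)=\mathbb E\big[f(Y_A\cup\{i\})-f(Y_A\setminus\{i\})\big].$$

We have $\operatorname{Inf}_i(f)=\partial_{e_i}F(K_A)$, as one checks on the basis of functions $f(S)=\mathbf 1\{T\subset S\}$. If $f$ is the indicator of an increasing event, the influence is the probability that $i$ is **pivotal**, meaning that changing the status of $i$ changes $f$.

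Throughout, $A,B,C$ are disjoint, $f:2^A\to\mathbb R$ and $g:2^B\to\mathbb R$ are increasing, and $G$ is defined from $g$ as $F$ is from $f$.

## 2. Exact independencies

### 2.1. Pivotal points in DPPs

We start with a matrix version of the Margulis–Russo formula. Its proof builds on Lyons's observation [12, §6] that an increasing event spans an ideal of the exterior algebra. Write $L^S=L_{S^c}-L_{S^cS}L_S^{-1}L_{SS^c}$.

**Lemma 3.** *Let $\|2K-I\|<1$ and let $f$ be the indicator of an increasing family $\mathcal U\subset2^{\mathcal Y}$. Let $v^S$ be obtained from $v$ by setting to zero the coordinates that are not pivotal at $S$. Then*
$$\partial_vF(K)=\sum_{S\notin\mathcal U}\mu_K(S)\langle v^S,L^Sv^S\rangle+\sum_{S\in\mathcal U}\mu_K(S)\langle v^S,L_S^{-1}v^S\rangle.$$

The vector $v^S$ is supported in $S^c$ in the first sum and in $S$ in the second.

*Proof.* By homogeneity assume $|v|=1$. Work in the exterior algebra of $\mathbb R^{\mathcal Y}$, with orthonormal basis $(e_S)$. Let $a_x^*$ be left exterior multiplication by $x$ and $a_x$ its adjoint, so $a_xa_y^*+a_y^*a_x=\langle x,y\rangle I$. Let $\Lambda L=\bigoplus_k\Lambda^kL$ and $\rho=\Lambda L/\det(I+L)$. If $P$ is the orthogonal projection onto the span of $\{e_S:S\in\mathcal U\}$, then $F(K)=\operatorname{tr}(\rho P)$. We use the standard identities
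$$\Lambda(L+xy^T)=\Lambda L+a_x^*(\Lambda L)a_y,\qquad a_{Lx}^*\rho=\rho a_x^*,\qquad\rho a_{L^Tx}=a_x\rho.$$

Differentiate along $K+tvv^T$ at $t=0$. The derivative of $L$ is $(v+Lv)(v+L^Tv)^T$, and that of $\log\det(I+L)$ is $1+v^TLv$. Writing $a=a_v$, we get
$$\dot\rho=a^*_{v+Lv}\,\rho\,a_{v+L^Tv}-(1+v^TLv)\rho=a^*\rho a+a^*a\rho-\rho aa^*-a\rho a^*.$$
Here we used $a^*_{Lv}\rho a_{L^Tv}=a^*_{Lv}a\rho=(v^TLv)\rho-a\rho a^*$. Therefore
$$\partial_vF(K)=\operatorname{tr}\big(\rho(ab+ba)\big),\qquad b=Pa^*-a^*P.$$

Since $\mathcal U$ is increasing, $a^*$ preserves the range of $P$. With respect to $\ker P\oplus\operatorname{ran}P$ we can thus write
$$a^*=\begin{pmatrix}\alpha_0&0\\ \beta&\alpha_1\end{pmatrix},\qquad b=\begin{pmatrix}0&0\\ \beta&0\end{pmatrix},\qquad ab+ba=\begin{pmatrix}\beta^*\beta&0\\ \alpha_1^*\beta+\beta\alpha_0^*&\beta\beta^*\end{pmatrix}.$$
The lower left block of the last matrix equals that of $aa^*+a^*a=I$, so it vanishes. Hence $ab+ba=bb^*+b^*b$, and
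$$\partial_vF(K)=\sum_S\langle be_S,\rho\,be_S\rangle+\sum_S\langle b^*e_S,\rho\,b^*e_S\rangle.$$
For $S\notin\mathcal U$ we have $be_S=v^S\wedge e_S$ and $b^*e_S=0$. For $S\in\mathcal U$ we have $be_S=0$ and $b^*e_S=a_{v^S}e_S$. Finally, for $x$ supported in $S^c$ and $y$ supported in $S$, Schur's formula and Cramer's rule give
$$\langle x\wedge e_S,\Lambda L(x\wedge e_S)\rangle=\det L_S\,\langle x,L^Sx\rangle,\qquad\langle a_ye_S,(\Lambda L)a_ye_S\rangle=\det L_S\,\langle y,L_S^{-1}y\rangle.\qquad\square$$

**Corollary 4.**

(a) *If $X$ is admissible, then $\partial_vF(X)\ge0$ for every $v$.*

(b) *If $K$ has gap $\delta>0$ and $\lambda=\delta/(1-\delta)$, then*
$$\lambda\sum_{i\in A}v_i^2\operatorname{Inf}_i(f)\le\partial_vF(K_A)\le\lambda^{-1}\sum_{i\in A}v_i^2\operatorname{Inf}_i(f).$$

*Proof.* Up to an additive constant, $f$ is a nonnegative combination of indicators of increasing events. So assume it is such an indicator, and use Lemma 3 with ground set $A$. In (a) we may assume $\|2X-I\|<1$, by continuity.

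Positivity of $x^TLx$ passes to principal submatrices and to inverses, hence to $L_S^{-1}$ and to $L^S=((L^{-1})_{S^c})^{-1}$. This proves (a). The property $\lambda I\preceq L\preceq\lambda^{-1}I$ is inherited in the same way. Since $\mathbb E|v^{Y_A}|^2=\sum_iv_i^2\operatorname{Inf}_i(f)$, we get (b). $\square$

For symmetric $X$, part (a) is the known stochastic monotonicity of a DPP in its kernel [12, 2]. We will need it without symmetry.

### 2.2. Independence of monotone events

For a matrix $K$ indexed by $A\cup B$, put
$$\Delta_K(f,g)=F(K_A)G(K_B)-\sum_S\mu_K(S)f(S\cap A)g(S\cap B).$$
For admissible $K$ this is $-\operatorname{Cov}(f(Y_A),g(Y_B))$. The next lemma is proved by the Feder–Mihail induction [8]. We run the induction on $B$, and so $K_A$ does not have to be symmetric.

**Lemma 5.** *Let $K$ be an admissible matrix of the form*
$$K=\begin{pmatrix}K_A&V\\ \sigma V^T&K_B\end{pmatrix},\qquad K_B=K_B^T,\quad\sigma\in\{1,-1\}.\tag{2}$$
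*Then $\sigma\Delta_K(f,g)\ge0$.*

*Proof.* For $j\in B$, let $\chi_j=\mathbf 1\{j\in Y\}$, $p=K_{jj}$, $v=Ve_j$ and $u=K_{B\setminus\{j\},j}$. Let $K'$ be the random conditional kernel given $\chi_j$, and let $g'$ be $g$ with its $j$th coordinate fixed at $\chi_j$. By Proposition 1(c), $K'$ is admissible and has the form (2) with the same $\sigma$. Explicitly,
$$K_A'=K_A-\sigma\tau vv^T,\qquad V'=V_{A,B\setminus\{j\}}-\tau vu^T,$$
where $\tau=1/p$ if $\chi_j=1$ and $\tau=-1/(1-p)$ if $\chi_j=0$.

If $0<p<1$, then $\tau=(\chi_j-p)/(p(1-p))$, and we put $\kappa_j=\operatorname{Cov}(\chi_j,g)/(p(1-p))$. If $p\in\{0,1\}$, admissibility forces $v=0$ and $u=0$, and we put $\kappa_j=0$. Since $\mathbb E[f\mid\chi_j]=F(K_A)-\sigma\tau\,\partial_vF(K_A)$, the law of total covariance gives
$$\Delta_K(f,g)=\sigma\kappa_j\,\partial_vF(K_A)+\mathbb E\,\Delta_{K'}(f,g').\tag{3}$$

We also have
$$\sum_{j\in B}\operatorname{Cov}(\chi_j,g)=\operatorname{tr}\big(\nabla G(K_B)(K_B-K_B^2)\big)\ge0.\tag{4}$$
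For $0\prec K_B\prec I$, the equality follows by multiplying the $L$-kernel of $Y_B$ by $e^t$ and differentiating $\mathbb Eg$ at $t=0$. It extends to all $K_B$ by continuity. The inequality follows from Corollary 4(a).

So if $B\neq\emptyset$, some $\kappa_j$ is nonnegative. The lemma now follows from (3) and Corollary 4(a) by induction on $|B|$, the case $B=\emptyset$ being trivial. $\square$

To handle singular kernels we need one more lemma.

**Lemma 6.** *Let $X$ be symmetric and admissible, and let $H$ be symmetric with range in $R=\operatorname{ran}(X-X^2)$. If $\partial_vF(X)=0$, then $\partial_vF(X+H)=0$.*

*Proof.* Write $H=\sum_kh_kw_kw_k^T$ with $w_k\in R$. The space $R$ is spanned by the eigenvectors of $X$ with eigenvalues in $(0,1)$. Hence $X+\sum_kt_kw_kw_k^T$ is admissible for $t$ in a small cube centred at $0$.

The function $t\mapsto\partial_vF(X+\sum_kt_kw_kw_k^T)$ is multi-affine and nonnegative on this cube. Its average over the vertices is its value at $0$, which is zero. So it vanishes at every vertex, and therefore identically. $\square$

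**Theorem 7.** *Let $K$ be symmetric with $0\preceq K\preceq I$, let $\Pr(Y_C=S)>0$, and let $M$ be the kernel (1). Then $f(Y_A)$ and $g(Y_B)$ are uncorrelated given $Y_C=S$ if and only if*
$$\nabla F(M_A)\,M_{AB}\,\nabla G(M_B)=0.$$

*Proof.* By Proposition 1 we may assume $C=\emptyset$ and $\mathcal Y=A\cup B$. We use the notation of Lemma 5 with $\sigma=1$, and set
$$\Delta=\Delta_K(f,g),\qquad Z=V\nabla G(K_B)V^T,\qquad\Theta=\operatorname{tr}(\nabla F(K_A)Z).$$
Primes denote the same quantities for $K'$ and $g'$. Both gradients are positive semidefinite, so $\Theta\ge0$, and the matrix condition is equivalent to $\Theta=0$. Let $R_A$ and $R_B$ be the ranges of $K_A-K_A^2$ and $K_B-K_B^2$. By Proposition 1(d), $\operatorname{ran}V\subset R_A$ and $\operatorname{ran}V^T\subset R_B$.

We first show that for each $j\in B$,
$$Z=\kappa_jvv^T+\mathbb EZ'.\tag{5}$$
For a unit vector $x\in\mathbb R^A$, the compression
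$$K[x]=\begin{pmatrix}x^TK_Ax&x^TV\\ V^Tx&K_B\end{pmatrix}$$
is a symmetric admissible kernel on $\{*\}\cup B$. Applying (3) with the two blocks exchanged gives $\Delta_{K[x]}(\chi_*,g)=\partial_{V^Tx}G(K_B)=x^TZx$. Compression preserves the law of $Y_B$ and commutes with conditioning on $\chi_j$. So (3), applied to $K[x]$ and $j$, gives $x^TZx=\kappa_j(x^Tv)^2+\mathbb E\,x^TZ'x$. This proves (5).

We now show by induction on $|B|$ that $\Delta=0$ if and only if $\Theta=0$. Both vanish when $B=\emptyset$.

*Case 1: no $\kappa_j$ is positive.* The trace in (4) is then zero, so $\nabla G(K_B)$ vanishes on $R_B$. Hence $\Theta=0$. Applying Lemma 6 to $G$, one rank-one term at a time, we get $G(K_B+H)=G(K_B)$ for all symmetric $H$ with range in $R_B$. By (1), every conditional kernel of $Y_B$ given $Y_A$ has this form. So $\mathbb E[g\mid Y_A]$ is constant and $\Delta=0$.

*Case 2: some $\kappa_j$ is positive.* If $\partial_vF(K_A)>0$, then $\Delta>0$ by (3) and Lemma 5, and $\Theta>0$ by (5).

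Suppose instead that $\partial_vF(K_A)=0$, and let $w\in R_A$. By Lemma 6, neither $F(K_A+ww^T+tvv^T)$ nor $F(K_A+tvv^T)$ depends on $t$. Thus $\partial_wF(K_A')=\partial_wF(K_A)$. Since $\operatorname{ran}V'\subset\operatorname{ran}V\subset R_A$, the matrix $Z'$ is a sum of such matrices $ww^T$. Therefore $\operatorname{tr}(\nabla F(K_A)Z')=\Theta'$.

Now (3) and (5) give $\Delta=\mathbb E\Delta'$ and $\Theta=\mathbb E\Theta'$. As $\Delta',\Theta'\ge0$, the induction hypothesis completes the proof. $\square$

Call an event **monotone** if it is increasing or decreasing. It **depends on** a point if that point is pivotal at some set. For nonsingular kernels, the results of this section take the following form.

**Proposition 8.** *Let $K$ be symmetric with $0\prec K\prec I$, let $S\subset C$, and let $M$ be the kernel (1). Let $\mathcal A\subset2^A$ and $\mathcal B\subset2^B$ be monotone events that depend on every point of $A$ and of $B$, respectively. The following are equivalent:*

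(a) *the events $Y_A\in\mathcal A$ and $Y_B\in\mathcal B$ are independent given $Y_C=S$;*

(b) *the processes $Y_A$ and $Y_B$ are independent given $Y_C=S$;*

(c) *$M_{AB}=0$.*

*Proof.* Passing to complementary events, assume both events are increasing. By Proposition 1, $M$ has a positive gap and all influences are positive. By Corollary 4(b), both gradients are invertible. So Theorem 7 shows that (a) implies (c). If (c) holds, the determinant defining $\mu_{M_{A\cup B}}$ factorizes, which gives (b). Clearly (b) implies (a). $\square$

*Remark.* Proposition 17 of [17] is the case where $S=C$, $\mathcal A$ is $\{A\}$ or $\{\emptyset\}$, and $\mathcal B$ is $\{B\}$ or $\{\emptyset\}$. The example following [17, Proposition 12] shows that monotonicity cannot be omitted.

## 3. Comparison to product measures

For independent fair bits, Talagrand [18] bounded the covariance of two increasing events from below in terms of their influences. Upper bounds in the presence of noise are due to Benjamini, Kalai and Schramm [1] and to Keller and Kindler [9]. We first derive the form of these results that we need, and then transfer it to DPPs.

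Let $\omega$ be uniform on $\{-1,1\}^A$ and write $\|h\|_q=(\mathbb E|h(\omega)|^q)^{1/q}$. Let $T_r$ be the operator that multiplies $\prod_{i\in S}\omega_i$ by $r^{|S|}$. We use the two-function forms of the Bonami–Beckner inequality [14, Chapters 9–10] and of Borell's reverse inequality [3, 13].

**Theorem 9.** *For $0\le r<1$ and nonnegative $h,k$ on $\{-1,1\}^A$,*
$$\|h\|_{1-r}\|k\|_{1-r}\le\mathbb E[h\,T_rk]\le\|h\|_{1+r}\|k\|_{1+r}.$$

The next lemma is a version of the theorems of [18] and [9] for smoothed functions. We prove it to obtain explicit constants. Similar semigroup arguments appear in [10] and [4]. Expressions such as $w/\log(e/w)$ are read as $0$ at $w=0$.

**Lemma 10.** *Let $\varphi,\psi:[-1,1]^A\to[0,1]$ be multi-affine and nondecreasing in each variable, and let $w=\langle\nabla\varphi(0),\nabla\psi(0)\rangle$. Then $w\le1/4$ and*
$$\frac{w}{16\log(e/w)}\le\operatorname{Cov}\big(\varphi(\omega/4),\psi(\omega/4)\big)\le\frac{\sqrt w}{16}.$$

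*Proof.* Write $\varphi(x)=\sum_S\hat\varphi(S)\prod_{i\in S}x_i$ and $\varphi_i(\omega)=\frac{\partial\varphi}{\partial x_i}(\omega/2)\ge0$, and similarly for $\psi$. Put
$$J(r)=\sum_i\mathbb E[\varphi_i\,T_r\psi_i]=\sum_{S\ne\emptyset}|S|(r/4)^{|S|-1}\hat\varphi(S)\hat\psi(S).$$
The covariance equals $\frac14\int_0^{1/4}J(r)\,dr$. Also,
$$\sum_i\|\varphi_i\|_2^2=\sum_S|S|4^{1-|S|}\hat\varphi(S)^2\le\operatorname{Var}\varphi(\omega)\le\tfrac14,$$
and likewise for $\psi$. Hence
$$w=\sum_i\|\varphi_i\|_1\|\psi_i\|_1\le\sum_i\|\varphi_i\|_2\|\psi_i\|_2\le\tfrac14.$$

Let $\theta=(1-r)/(1+r)$. Hölder's inequality gives
$$\|h\|_{1+r}\le\|h\|_1^\theta\|h\|_2^{1-\theta},\qquad\|h\|_1\le\|h\|_{1-r}^\theta\|h\|_2^{1-\theta}.$$
Apply these to $\varphi_i$ and $\psi_i$, use Theorem 9, and apply Hölder's inequality to the sum over $i$. This yields $J(r)\le w^\theta$ and $w\le J(r)^\theta$.

For $r\le1/4$ we have $\theta\ge1/2$ and $1/\theta\le1+4r$, so $w^{1+4r}\le J(r)\le\sqrt w$. Integration completes the proof, because for $w>0$
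$$\int_0^1w^s\,ds=\frac{1-w}{\log(1/w)}\ge\frac1{\log(e/w)}.\qquad\square$$

Now let $K$ be a kernel on $A\cup B$ with gap $\delta>0$, let $V=K_{AB}$, and let $f,g$ take values in $[0,1]$. Put
$$K(t)=\begin{pmatrix}K_A&tV\\ tV^T&K_B\end{pmatrix},\qquad\Delta(t)=\Delta_{K(t)}(f,g).$$
The matrices $K(t)$ and $K(-t)$ are conjugate by a diagonal sign matrix, so $\Delta(t)$ is an even polynomial. By convexity, $K(t)$ has gap $\delta$ for $-1\le t\le1$.

For $x\in[-1,1]^A$, define
$$\varphi(x)=F\big(K_A+\delta\operatorname{diag}(x)\big),\qquad\psi(x)=1-G\big(K_B-4\delta V^T\operatorname{diag}(x)V\big).\tag{6}$$
Since $2V$ is a block of $2K-I$, we have $\|V\|\le1/2$, so both arguments in (6) are admissible. By Proposition 1 and Corollary 4(a), $\varphi$ and $\psi$ satisfy the hypotheses of Lemma 10.

**Theorem 11.** *For $0\le t\le\delta^2/4$,*
$$\Delta(t)\le\operatorname{Cov}\big(\varphi(\omega/4),\psi(\omega/4)\big)\le\Delta(1).$$

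*Proof.* Let $\eta=\delta/2$ and $\Omega=\operatorname{diag}(\omega)$. Suppose that either $t=1$ or $0\le t\le\eta^2$. Consider the random matrix
$$\widehat K=K(t)+\frac\eta2\begin{pmatrix}I\\ 2V^T\end{pmatrix}\Omega\begin{pmatrix}I&-2V\end{pmatrix}=\begin{pmatrix}K_A+\frac\delta4\Omega&(tI-\eta\Omega)V\\ V^T(tI+\eta\Omega)&K_B-\delta V^T\Omega V\end{pmatrix}.$$
Each $\omega_i$ multiplies a matrix of rank one, so $\mathbb E\mu_{\widehat K}=\mu_{K(t)}$ by Proposition 1(a). Moreover $F(\widehat K_A)=\varphi(\omega/4)$ and $G(\widehat K_B)=1-\psi(\omega/4)$. Consequently,
$$\Delta(t)=\mathbb E\,\Delta_{\widehat K}(f,g)+\operatorname{Cov}\big(\varphi(\omega/4),\psi(\omega/4)\big).\tag{7}$$

It remains to find the sign of $\Delta_{\widehat K}(f,g)$. Let $D$ be diagonal, with
$$D_{ii}=\left|\frac{t+\eta\omega_i}{t-\eta\omega_i}\right|^{1/2}\quad(i\in A),\qquad D_{jj}=1\quad(j\in B),$$
and put $\widetilde K=D\widehat KD^{-1}$. Then $\mu_{\widetilde K}=\mu_{\widehat K}$. In both ranges of $t$ we have $\|D\|\|D^{-1}\|\le(1+\eta)/(1-\eta)$. Since $\|\widehat K-K(t)\|\le\eta$,
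$$\|2\widetilde K-I\|\le\frac{1+\eta}{1-\eta}(1-2\delta+2\eta)=\frac{(1+\eta)(1-2\eta)}{1-\eta}<1.$$
So $\widetilde K$ is admissible. Its $B$-block is symmetric.

Row $i$ of $\widetilde K_{AB}$ and row $i$ of $(\widetilde K_{BA})^T$ are obtained from row $i$ of $|t^2-\eta^2|^{1/2}V$ by multiplying by $\operatorname{sgn}(t-\eta\omega_i)$ and $\operatorname{sgn}(t+\eta\omega_i)$, respectively. These signs agree for all $i$ when $t=1$, and are opposite for all $i$ when $t\le\eta^2$. Thus $\widetilde K$ has the form (2), with $\sigma=1$ in the first case and $\sigma=-1$ in the second.

By Lemma 5, $\Delta_{\widehat K}(f,g)\ge0$ when $t=1$, and $\Delta_{\widehat K}(f,g)\le0$ when $t\le\eta^2$. Now use (7). $\square$

## 4. Approximate independencies

### 4.1. A two-sided bound

Theorem 11 bounds $\Delta(t)$ from above only for small $t$. We reach $t=1$ by analytic continuation. Complex analysis was used for correlation inequalities in [5], there to prove lower bounds. The next proof uses the fermionic Wick expansion and an attractive coupling of DPPs, of the kind studied in [15, §4].

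**Lemma 12.** *In the setting of Theorem 11, $|\Delta(t)|\le1/4$ for all complex $t$ with $|t|\le1/(1-2\delta)$.*

*Proof.* For $f=\mathbf 1\{S\subset\cdot\}$, define the symmetric operator $F_k=\det(K_S)\,\Lambda^k(K_S^{-1}\oplus0)$ on $\Lambda^k\mathbb R^A$. Extend this definition linearly to all $f$, and define $G_k$ in the same way. For arbitrary blocks $U,U'$, the matrix $N=\begin{pmatrix}K_A&U\\ U'&K_B\end{pmatrix}$ satisfies
$$-\Delta_N(f,g)=\sum_{k\ge1}(-1)^k\operatorname{tr}\big(F_k\,\Lambda^kU\,G_k\,\Lambda^kU'\big).\tag{8}$$
Indeed, both sides are bilinear in $(f,g)$. For $f=\mathbf 1\{S\subset\cdot\}$ and $g=\mathbf 1\{T\subset\cdot\}$, the identity follows from
$$\det N_{S\cup T}=\det K_S\,\det K_T\,\det\big(I-K_S^{-1}U_{ST}K_T^{-1}U'_{TS}\big)$$
and $\det(I-X)=\sum_{k\ge0}(-1)^k\operatorname{tr}\Lambda^kX$.

Let $Q_A=(K_A-K_A^2)^{1/2}$ and $\widetilde F_k=\Lambda^k(Q_A^{1/2})\,F_k\,\Lambda^k(Q_A^{1/2})$. Define $Q_B$ and $\widetilde G_k$ similarly. On two copies of $A$, the kernel
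$$N=\begin{pmatrix}K_A&Q_A\\ -Q_A&K_A\end{pmatrix}$$
is admissible, because $2N-I$ is orthogonal. Apply (8) to it with $g=f$. The left side is a covariance of $[0,1]$-valued variables, so $\sum_{k\ge1}\|\widetilde F_k\|_{\rm HS}^2\le1/4$ in the Hilbert–Schmidt norm. The same holds for $\widetilde G_k$.

Let $\widetilde V=Q_A^{-1/2}VQ_B^{-1/2}$. The matrix $\widetilde V\widetilde V^T$ is similar to $(Q_A^{-1}V)(Q_B^{-1}V^T)$. Each of these two factors has norm at most $1-2\delta$, by Proposition 1(d). Hence $\|\widetilde V\|\le1-2\delta$. By (8),
$$-\Delta(t)=\sum_{k\ge1}(-t^2)^k\operatorname{tr}\big(\widetilde F_k\,\Lambda^k\widetilde V\,\widetilde G_k\,\Lambda^k\widetilde V^T\big).$$
For $|t|\le1/(1-2\delta)$, this gives $|\Delta(t)|\le\sum_{k\ge1}\|\widetilde F_k\|_{\rm HS}\|\widetilde G_k\|_{\rm HS}\le1/4$. $\square$

**Theorem 13.** *Let $K$ be symmetric with $\delta I\preceq K\preceq(1-\delta)I$, where $0<\delta<1/2$. Let $A,B,C$ be disjoint, let $S\subset C$, and let $M$ be the kernel (1). For increasing $f:2^A\to[0,1]$ and $g:2^B\to[0,1]$, put*
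$$W=\sum_{i\in A,\,j\in B}M_{ij}^2\operatorname{Inf}_i(f)\operatorname{Inf}_j(g),$$
*with influences computed given $Y_C=S$. Then $\delta^3W\le1/16$ and*
$$\frac{\delta^3W}{4\log(1/(\delta^3W))}\ \le\ -\operatorname{Cov}\big(f(Y_A),g(Y_B)\mid Y_C=S\big)\ \le\ \frac14W^\gamma,\qquad\gamma=\frac{\delta}{2\log(5/\delta)}.$$

*Proof.* By Proposition 1(c), $M_{A\cup B}$ has gap $\delta$. So we may assume $C=\emptyset$ and $\mathcal Y=A\cup B$, and the quantity to estimate is $\Delta(1)$. For the functions (6), the number $w$ of Lemma 10 is
$$w=4\delta^2\sum_{i\in A}\operatorname{Inf}_i(f)\,\partial_{V^Te_i}G(K_B).$$
Corollary 4(b) gives
$$4\delta^3W\le w\le4\delta(1-\delta)W\le W.$$
In particular $\delta^3W\le w/4\le1/16$.

The function $x/\log(e/x)$ increases on $[0,1]$. So Theorem 11 and Lemma 10 give
$$\Delta(1)\ge\frac{4\delta^3W}{16\log(e/(4\delta^3W))}\ge\frac{\delta^3W}{4\log(1/(\delta^3W))}.$$

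For the upper bound we may assume $W\le1$, since $\Delta(1)\le1/4$. Let $t_0=\delta^2/4$. By Lemma 5, Theorem 11 and Lemma 10,
$$0\le\Delta(t)\le\sqrt W/16\qquad(-t_0\le t\le t_0).$$
Define $\xi>0$ by $t_0\cosh\xi=1$, and let $h(z)=4\Delta(t_0\cosh z)$. On the strip $0\le\operatorname{Re}z\le\xi+2\delta$,
$$|t_0\cosh z|\le t_0\cosh(\xi+2\delta)\le e^{2\delta}\le\frac1{1-2\delta},$$
so $|h|\le1$ there by Lemma 12. On the line $\operatorname{Re}z=0$ we have $t_0\cosh z\in[-t_0,t_0]$, so $|h|\le\sqrt W$. Hadamard's three-lines theorem gives
$$4\Delta(1)=h(\xi)\le W^{\delta/(\xi+2\delta)}.$$
Finally, $\xi+2\delta\le\log(8/\delta^2)+1\le2\log(5/\delta)$. $\square$

Thus, along any sequence of DPPs with a common positive gap, on ground sets of any size, two increasing events on disjoint sets are asymptotically independent if and only if $W\to0$.

### 4.2. Distances in the graph of the $L$-ensemble

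Let $G_L$ be the graph that joins $i\ne j$ when $L_{ij}\ne0$. Tadić [17, Theorems 28 and 29] showed that separation in $G_L$ implies conditional independence. Theorem 13 lets us replace separation by distance.

**Proposition 14.** *Let $K$ have gap $\delta>0$, let $A,B,C,D$ be disjoint, and condition on $Y\cap C=\emptyset$ and $D\subset Y$. Let $d(i,j)\le\infty$ be the distance in $G_L$ after $C$ is removed.*

(a) *For increasing $f,g$ with values in $[0,1]$, the conditional covariance and influences satisfy*
$$|\operatorname{Cov}(f,g)|\le\frac14\Big(\delta^{-2}\sum_{i\in A,\,j\in B}(1-\delta^2)^{2d(i,j)}\operatorname{Inf}_i(f)\operatorname{Inf}_j(g)\Big)^\gamma.$$

(b) *If the off-diagonal entries of $L$ are nonpositive, two events as in Proposition 8 are conditionally independent if and only if $C$ separates $A$ from $B$ in $G_L$.*

*Proof.* On $E=(C\cup D)^c$, the conditional process is the $L$-ensemble with kernel $L_E-L_{ED}L_D^{-1}L_{DE}$. By block inversion, $M=I-(H^{-1})_E$, where $H=L_{C^c}+\Pi_E$.

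The spectrum of $H$ lies in $[\delta,1/\delta]$. So $P=I-\delta H$ satisfies $0\preceq P\preceq(1-\delta^2)I$, and $H^{-1}=\delta\sum_{k\ge0}P^k$. Since $(P^k)_{ij}=0$ for $k<d(i,j)$, we obtain the familiar decay estimate (compare [6])
$$|M_{ij}|\le\delta^{-1}(1-\delta^2)^{d(i,j)}\qquad(i\ne j).$$
Theorem 13 now gives (a).

In (b), all entries of $P$ are nonnegative. So for $i\ne j$ we have $M_{ij}\ne0$ exactly when $d(i,j)<\infty$, and Proposition 8 applies. $\square$

When $C$ separates $A$ from $B$, the bound in (a) is zero, which recovers Tadić's two theorems. Part (b) parallels the faithfulness of totally positive Gaussian vectors [7].

## 5. Final remarks

Three examples show how much room is left in Theorem 13. In the first two, $|A|=|B|=n$, $K_A=K_B=\frac12I$ and $K_{AB}=\frac r2I$ with $r=1-2\delta$. This kernel has gap $\delta$, and the process consists of $n$ independent pairs.

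*The logarithm is needed.* For the events $A\subset Y$ and $B\subset Y$,
$$W=nr^24^{-n},\qquad\Delta=4^{-n}\big(1-(1-r^2)^n\big).$$
For each fixed $\delta$, the covariance therefore has the exact order $W/\log(1/W)$ as $n\to\infty$.

*The exponent must be $O(\delta)$.* As in [9], we use tribes. Let $n=m2^m$ and divide the pairs into $2^m$ groups of size $m$. Let $f$ indicate that some group has all its $A$-points in $Y$. Let $g$ indicate that every group has a $B$-point in $Y$. As $m\to\infty$,
$$\Delta=\Big(1-2^{1-m}+\big(\tfrac{1+r^2}4\big)^m\Big)^{2^m}-(1-2^{-m})^{2^{m+1}}\sim e^{-2}\big(\tfrac{1+r^2}2\big)^m,\qquad W\sim e^{-2}r^2m2^{-m}.$$
So a bound $\Delta\le C_\delta W^\alpha$ requires $\alpha\le-\log_2(1-2\delta+2\delta^2)$. Our $\gamma$ is optimal up to a factor of order $\log(1/\delta)$.

*The gap is needed.* Let $|A|=|B|=2$, $u=(1,1)^T/\sqrt2$, $z=(1,-1)^T/\sqrt2$, and
$$K_A=K_B=\tfrac12uu^T+\delta zz^T,\qquad K_{AB}=\tfrac14uu^T,\qquad0\le\delta\le\tfrac14.$$
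This kernel has gap $\delta$. The events $A\subset Y$ and $B\subset Y$ have $\Delta=\delta^2/16$, while $W\ge1/256$. The case $\delta=0$ also shows that the gradients in Theorem 7 cannot be dropped.

The last example leaves open whether $\delta^3$ in the lower bound can be improved to $\delta^2$. We also do not know whether the logarithm in $\gamma$ can be removed. Finally, the proof of Theorem 11 uses that the kernel is real. For a complex Hermitian kernel the components of the mixture can be complex measures, and we make no claim in that case.
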